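# Fast Near-Consensus That Forgets the Majority: the Power Index Process on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power index process, each voter repeatedly copies the member of its closed neighbourhood with the greatest local Shapley–Shubik power. We study the simple-majority version on $G(n,p)$, where $d=np\to\infty$ arbitrarily slowly and $p\le(\log n)^{-K}$ for an absolute constant $K$. From a uniformly random start, with high probability one opinion is held by all but $o(n)$ voters in round five and in every later round. This opinion is asymptotically independent of the initial majority. For $p\ll\sqrt{\log n/n}$ it is the opinion that wins tied votes. For $p\gg\sqrt{\log n/n}$ it is asymptotically a fair coin, and it is a noise sensitive function of the initial votes. More generally, outside one narrow window of leads in the sparse range, an initial lead $\Lambda$ for the side that loses ties prevails with probability $\Phi\big((\Lambda-p^{-1}\log d)/\sqrt{n\log d}\big)+o(1)$.

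## 1. Introduction and Definitions

When the members of a network imitate one another, two questions come first. Do they come to agree, and does the final opinion reflect what most of them first believed? We answer both on random graphs for an update rule based on voting power.

The Shapley–Shubik index [11] measures how often a voter is pivotal. Barrett, Duffy and Nowakowski [3] used it to define a discrete-time process on graphs. On specially built graphs they showed that a vanishing proportion of voters can convert all the others, and that periods can be arbitrarily long. Long periods also occur for other rules in which the most successful neighbour is imitated [7]. The authors of [3] proposed random initial strategies as a direction for further work.

A *configuration* $C:V(G)\to\{+1,-1\}$ gives each vertex a *strategy*, making it a *collaborator* ($+$) or a *defector* ($-$). Its *lead* is $\sum_vC(v)$. The *counts* of $v$ are the numbers of collaborators and of defectors in $N[v]$. We use the win condition $w=1/2$ throughout. Thus a collaborator is *powerful* if collaborators form more than half of its closed neighbourhood, and a defector is powerful if defectors form at least half.

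The *score* $s(v)$ of a powerful vertex is the number of vertices of $N[v]$ that share its strategy. Other vertices have score $\infty$. The *power* of $v$ is $1/s(v)$. In each round, every vertex simultaneously adopts the strategy of a vertex of least score in its closed neighbourhood. If both strategies attain that score, it keeps its own. We write $C_i$ for the configuration after round $i$.

For example, a collaborator with three collaborating and three defecting neighbours has power $1/4$. If it converts the defectors, its power falls to $1/7$. Success weakens a vertex, and so the process is not monotone.

The natural comparison is with majority dynamics. Benjamini, Chan, O'Donnell, Tamuz and Tan [4] conjectured that, from a uniformly random start, majority dynamics on $G(n,p)$ reaches near-consensus whenever $np\to\infty$. After work including [8, 6], Goel and Sah [9] proved that for $np\ge n^\varepsilon$ the initial majority becomes unanimous in $O(1/\varepsilon)$ rounds. On dense graphs even a bounded lead gives a substantial advantage [13, 10].

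We prove the analogue of this conjecture for the power index process, for arbitrarily slowly growing degrees and with a number of rounds that does not depend on the density. Put $d=np$ and $L=\log d$, and let $\Phi$ be the standard normal distribution function. We assume throughout that
$$d\to\infty,\qquad p\le(\log n)^{-K},\tag{1}$$
where $K$ is a sufficiently large absolute constant. A strategy *prevails* if it is held by $(1-o(1))n$ vertices in every round $i\ge5$, uniformly in $i$.

**Theorem 1.1.** *Assume (1). Let $C_0$ be a fixed configuration with lead $\Lambda$, and let $G\sim G(n,p)$. Suppose that, for some constant $\varepsilon>0$,*
$$|\Lambda-L/p|+\sqrt{nL}\ \ge\ \varepsilon L/p.\tag{2}$$
*Then with high probability one of the strategies prevails. The probability that it is collaboration is*
$$\Phi\left(\frac{\Lambda-L/p}{\sqrt{nL}}\right)+o(1).$$

Along subsequences, condition (2) excludes only the case in which both $np^2=o(L)$ and $\Lambda=(1+o(1))L/p$.

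**Corollary 1.2.** *Assume (1), and let $C_0$ be uniformly random. With high probability one strategy prevails, and it is asymptotically independent of the initial majority. It is collaboration with probability $\Phi\big(-\sqrt{L/(np^2)}\big)+o(1)$. If $p\ll\sqrt{\log n/n}$, then with high probability defection prevails but $C_4$ still has $\Omega(n)$ collaborators. So five rounds is best possible.*

The authors of [4] also asked whether the outcome of majority dynamics can be noise sensitive, in the sense of [5], on some family of graphs. For the voter model the outcome is stable under noise in the initial opinions [1]. For the power index process, noise sensitivity is typical. Let $\mathrm{out}_G(C_0)\in\{\pm1\}$ be the more common strategy in $C_5$, with ties broken arbitrarily.

**Theorem 1.3.** *Assume (1) and $p\gg\sqrt{\log n/n}$. Let $C_0$ be uniformly random. Obtain $C_0^*$ by reversing each vote independently with probability $\gamma\le1/2$, where $\gamma\log n\to\infty$. Then*
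$$\mathbb E[\mathrm{out}_G(C_0)\,\mathrm{out}_G(C_0^*)\mid G]\to0\quad\text{in probability.}$$

Each round is governed by roughly $1/p$ vertices of least score. Section 3 finds the small imbalance that they create in the first round. Section 4 identifies the most powerful vertices after that round. Many of them are former minority leaders who converted just enough neighbours to cancel the imbalance locally, so the rounds cannot be treated as independent. Section 5 follows these vertices and shows that they lose their influence.

## 2. Preliminary Results

Put
$$\eta=\sqrt{2L/d},\qquad \omega=d\eta/2=\sqrt{dL/2},\qquad \delta=\Lambda/n,\qquad z_+=\max(z,0).$$
We write $\tilde O(x)$ for $O(L^cx)$ with $c$ an absolute constant, and choose $K$ so that every term $\tilde O(p^{1/6})$ below tends to zero. The symbols $o_P$ and $O_P$ denote bounds in probability. Our results may be proved along subsequences, to which we pass freely.

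**Lemma 2.1.** *Let $\pi$ and $F$ be the mass and distribution functions of $\mathrm{Bin}(N,p)$, where $Np\sim d/2$. Let $\lambda=\pi/F$, and let $j=Np-z\omega$ with $z$ bounded.*

*(a) $F(j)=d^{-z_+^2/2+o(1)}$, $\ \pi(j-1)/\pi(j)=1-(z+o(1))\eta$, and $\lambda(j)=(z_++o(1))\eta$.*

*(b) Changing $j$ by one multiplies $\pi(j)$ and $F(j)$ by $1+O(\eta)$. Changing $N$ by one multiplies them by $1+O(p\eta)$.*

*(c) Suppose $z$ exceeds a positive constant. Lowering $j$ by one multiplies both $\pi(j)$ and $F(j)$ by $1-(z+o(1))\eta$. Multiplying $N$ by $1+\epsilon$, with $\epsilon=o(\eta)$, multiplies $\lambda(j)$ by $1+(1+o(1))\epsilon/(z\eta)$.*

*Proof.* The estimate for $F$ is the usual consequence of Stirling's formula. We also have
$$\frac{\pi(j-1)}{\pi(j)}=\frac{j(1-p)}{(N-j+1)p},\qquad \frac1{\lambda(j)}=\sum_{i\ge0}\frac{\pi(j-i)}{\pi(j)}.$$
For $i=O(1/\eta)$ the $i$th term of the sum is $e^{-z\eta i+o(1)}$. If $z$ exceeds a positive constant, log-concavity bounds every term by $e^{-z\eta i/2}$. This proves (a). The claims about changing $j$ follow, since $F(j-1)/F(j)=1-\lambda(j)$.

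For unit changes in $N$, use $\pi_N(j)/\pi_{N-1}(j)=N(1-p)/(N-j)$ and $F_N(j)=F_{N-1}(j)-p\pi_{N-1}(j)$. Finally, multiplying $N$ by $1+\epsilon$ multiplies the $i$th term of the sum by $e^{-(1+o(1))\epsilon i}$. The mean of $i$, weighted by these terms, is $(1+o(1))/(z\eta)$. ∎

The next property holds for all small sets at once, so it applies to sets produced by the process.

**Lemma 2.2.** *Fix $R,\varepsilon>0$. With high probability, every set $S$ of at most $R/p$ vertices has the following properties.*

*(a) There are $(e^{-p|S|}\pm\varepsilon)n$ vertices $u$ with $N[u]\cap S=\emptyset$.*

*(b) All but at most $2nd^{-3/2}$ vertices $v$ have $(e^{-p|S|}\pm\varepsilon)d$ neighbours $u$ with $N[u]\cap S\subseteq\{v\}$.*

*Proof.* There are $\exp(O(nL/d))$ sets $S$, and for each of them (a) fails with probability $e^{-\Omega(n)}$.

If (b) fails, there is a set $T$ of $\lceil nd^{-3/2}\rceil$ vertices that all err in the same direction. Fix $S$ and $T$. For $u\notin S\cup T$, let $Y_u$ count the $v\in T\cap N(u)$ with $N(u)\cap S\subseteq\{v\}$. These variables are independent, are dominated by $\mathrm{Bin}(|T|,p)$, and have total mean $(e^{-p|S|}+o(1))d|T|$. The number of edges from $T$ to $S\cup T$ is binomial with mean $O(|T|)$. By Bernstein's inequality, a total error of $\varepsilon d|T|$ has probability $\exp(-\Omega(d|T|))$. There are $\exp(O(|T|L))$ choices of $T$, and $d|T|\ge nd^{-1/2}$, so a union bound finishes the proof. ∎

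Taking $S=\emptyset$ in (b) controls the degrees. We deduce that near-consensus is permanent.

**Lemma 2.3.** *Let $0<\varepsilon<1/20$, let $n$ be large, and let $G$ satisfy Lemma 2.2 with $R=1$. Let $P$ be the set of vertices with a given strategy in $C_i$. Suppose that $|P|\le\varepsilon n$, and that all but $\varepsilon/p$ vertices have at most $\varepsilon d$ neighbours in $P$. Then this strategy is never again held by more than $6\varepsilon n$ vertices.*

*Proof.* List the vertices that are powerful with this strategy in some round from $i$ onwards, in order of the first such round. Suppose that there are more than $4\varepsilon/p$, and let $S$ consist of the first $\lceil4\varepsilon/p\rceil$.

At least $2\varepsilon/p$ vertices $v\in S$ have degree $(1\pm\varepsilon)d$ and at most $\varepsilon d$ neighbours in $P$. When such a $v$ enters the list, at least $(1/2-2\varepsilon)d$ of its neighbours hold the strategy and lie outside $P$. Each of them acquired it from a vertex of $S\setminus\{v\}$. However, by Lemma 2.2(b), all but $o(1/p)$ of these $v$ have at most $7\varepsilon d$ neighbours in $N[S\setminus\{v\}]$. This is a contradiction.

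So the list has at most $4\varepsilon/p$ members. Every later holder of the strategy lies in $P$ or in their closed neighbourhoods, and Lemma 2.2(a) gives the bound. ∎

## 3. First-Round Results

In this section $\delta=o(\eta)$, and scores and counts refer to $C_0$. The scale of the imbalance after one round is
$$\theta=\eta+\sqrt p+|\delta|/\eta=o(1).$$
Define
$$r_a(k)=\frac d2\,\mathbb P\big(\mathrm{Bin}(\tfrac{1+a}2n,p)\le k\big)\,\mathbb P\big(\mathrm{Bin}(\tfrac{1-a}2n,p)\le k\big).$$
Put $r=r_\delta$ and $\Delta_k=r(k)-r(k-1)$. Roughly, $r(k)$ is the expected number of neighbours of a vertex that have score at most $k$.

Let $k_*$ be the least $k$ with $r(k)\ge L^2$. A *leader* is a powerful vertex with score in $[d/2-4\omega,k_*]$. For $k=d/2-z\omega$ in this range, Lemma 2.1 gives $r(k)=d^{1-z^2+o(1)}$ and $\Delta_k=O(\eta r(k))$. Hence $1-o(1)\le z\le4$, and $z=1+o(1)$ when $r(k)\ge1/L$.

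A *candidate* is a vertex whose counts are both at most $k_*$. Leaders are candidates, candidates have degree at most $d$, and a candidate remains one when other vertices are deleted. A candidate is *marginal* if its counts differ by at most one, or if its larger count is within one of an end of the leader range. Giving a non-marginal candidate one more neighbour does not change whether it is a leader.

By Lemma 2.1, a given vertex is a candidate with probability $O(L^2/d)$. It is a marginal candidate, or a candidate with a prescribed larger count, with probability $\tilde O(\eta/d)$. These bounds survive conditioning on boundedly many edges.

**Lemma 3.1.** *Let $\alpha_k^\pm$ be $p$ times the expected number of leaders with strategy $\pm$ and score $k=d/2-z\omega$. Uniformly in the leader range,*
$$\alpha_k^++\alpha_k^-=(1+O(\eta))\Delta_k,\qquad \alpha_k^+-\alpha_k^-=\Big(\frac{\delta}{z\eta}-\frac{z\eta}2+o(\theta)\Big)\Delta_k.$$
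*This remains true if boundedly many vertices are deleted, and if every vertex is given one extra neighbour of a fixed strategy.*

*Proof.* Let $n_\pm=(1\pm\delta)n/2$, and let $\pi_\pm,F_\pm,\lambda_\pm$ refer to $\mathrm{Bin}(n_\pm,p)$. Up to factors $1+O(p\eta)$,
$$\alpha_k^+=pn_+\pi_+(k-1)F_-(k-1),\qquad \alpha_k^-=pn_-\pi_-(k-1)F_+(k).$$
The asymmetry arises because defectors win ties. The first claim follows by comparison with $\Delta_k=\frac d2\big(\pi_+(k)F_-(k-1)+\pi_-(k)F_+(k)\big)$. For the second, Lemma 2.1(c) gives
$$\frac{n_+}{n_-}\cdot\frac{\lambda_+(k-1)}{\lambda_-(k-1)}\cdot\frac{F_+(k-1)}{F_+(k)}=1+\frac{2\delta}{z\eta}-z\eta+o(\theta).$$
An extra neighbour multiplies both $\alpha_k^\pm$ by $1-(z+o(1))\eta$, and a deletion multiplies them by $1+O(p\eta)$. ∎

Our variance and normal estimates use vertex deletion, in the spirit of Barbour, Karoński and Ruciński [2], together with Tikhomirov's characteristic function method [12].

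**Lemma 3.2.** *Let $\phi_x\in[-2,2]$ be a function of the strategy and counts of $x$ that vanishes unless $x$ is a candidate. Then $\mathrm{Var}\sum_x\phi_x=\tilde O(\sum_x\mathbb E|\phi_x|)$.*

*Proof.* Write the sum as its value in $G-x$ plus $\phi_x+D_x$. The first part is independent of $\phi_x$. Only neighbours of $x$ that are candidates in $G-x$ contribute to $D_x$, so
$$\mathbb E[\,|D_x|\mid N(x)]=\tilde O(|N(x)|/d).$$
Since $\phi_x\neq0$ implies $|N(x)|\le d$, the covariance of $\phi_x$ with the sum is $\tilde O(\mathbb E|\phi_x|)$. ∎

From now on let $\phi_x=C_0(x)e^{-r(s(x))}$ if $x$ is a leader, and $\phi_x=0$ otherwise. Put $W=\sum_x\phi_x$.

**Lemma 3.3.** *We have $pW=\delta/\eta-\eta/2+o(\theta)+\sqrt{p/2}\,Z_n$, where $Z_n$ converges in law to a standard normal variable.*

*Proof.* Lemma 3.1 gives the stated mean. It also gives $\sum_x\mathbb E|\phi_x|=O(1/p)$ and $p\sum_x\mathrm{Var}\,\phi_x\to\int_0^\infty e^{-2r}dr=1/2$.

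An extra neighbour changes $\phi_y$ by $\tilde O(\eta)$ unless $y$ is marginal. So the bound in the previous proof improves to $\mathbb E[\,|D_x|\mid N(x)]=\tilde O(\eta|N(x)|/d)$.

Let $\chi(t)=\mathbb Ee^{it\sqrt p(W-\mathbb EW)}$. Then
$$\chi'(t)=i\sqrt p\sum_x\mathbb E\big[(\phi_x-\mathbb E\phi_x)e^{it\sqrt p(W-\mathbb EW)}\big].$$
Removing $D_x$ from the exponent of the $x$th term costs $\tilde O(\eta)$ in total. By independence, the $x$th expectation then factors as
$$\big(it\sqrt p\,\mathrm{Var}\,\phi_x+O(p\,\mathbb E|\phi_x|)\big)\big(\chi(t)+o(1)\big).$$
Thus $\chi'(t)=-t\chi(t)/2+o(1)$ uniformly for bounded $t$, and so $\chi(t)\to e^{-t^2/4}$. ∎

Let $b(u)$ be the least score of a leader in $N[u]$, with $b(u)=\infty$ if there is none. Let $\hat C$ be the result of one round in which only leaders have power. Put $M=n^{-1}\sum_u\hat C(u)$.

**Lemma 3.4.** *(a) $M=pW+o_P(\theta)$.*

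*(b) Fix $c>0$, and let $k_0$ be the least $k$ with $e^{-r(k)}\le c\theta$. Each strategy is held in $\hat C$ by $(c/2+o_P(1))\theta n$ vertices $u$ with $b(u)>k_0$.*

*(c) With high probability, $\hat C$ and $C_1$ differ on at most $nd^{-10}$ vertices.*

*Proof.* We prove (a) and (b) together, taking $k_0=0$ for (a). Let $Y_u$ be either $\hat C(u)1_{b(u)>k_0}$ or $1_{b(u)>k_0}$.

*Step 1: replacing $Y_u$ by its conditional mean.* Let $Y_u^{v}$ be $Y_u$ computed in $G-v$. We claim that $\mathbb P(Y_u\ne Y_u^v)=\tilde O(p\eta)$. The probability that $v$ is a candidate adjacent to $u$ is $\tilde O(p/d)$. Otherwise, a change requires both of the following, where candidates refer to $G-v$.

- Some candidate in $N[u]$ is adjacent to $v$.
- Some candidate in $N[u]$ is marginal, or has larger count within one of $k_0$ or of the larger count of another candidate in $N[u]$.

Sum over the at most three candidates involved. Their counts are independent given the edges among them and $u$. Each contributes a factor $\tilde O(1)$, the first condition contributes $p$, and the second contributes $\tilde O(\eta)$. This proves the claim.

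Put $\bar Y_u=Y_u-\mathbb E[Y_u\mid G-u]$. The variable $\bar Y_v$ is orthogonal to $Y_u^v-\mathbb E[Y_u^v\mid G-u]$, which is a function of $G-v$. Hence $\mathbb E\bar Y_u\bar Y_v=\tilde O(p\eta)$. So the average of the $\bar Y_u$ has second moment $O(1/n)+\tilde O(p\eta)=o(\theta^2)$.

*Step 2: computing the conditional mean.* Errors in this step are in $L^1$. Fix $u$ and put $\tau=C_0(u)$. We ignore the event that $u$ is a leader, which has probability $\tilde O(1/d)$. Give every vertex of $G-u$ the score it would have if it were joined to $u$.

By Lemmas 3.1 and 3.2, $p$ times the number of leaders with score at most a given $k$ is $r(k)+o(1)$, outside an event of probability $\tilde O(p^{2/3})=o(\theta)$. It follows that $\mathbb P(b(u)=\infty)=o(\theta)$, and in (b) that $\mathbb P(b(u)>k_0\mid G-u)=c\theta+o(\theta)$.

Now let $Y_u=\hat C(u)1_{b(u)>k_0}$, and put $\ell=\max(\eta,p^{2/3})$. Divide the leader range into $\tilde O(1/\ell)$ consecutive blocks, on each of which $r$ increases by $\tilde O(\ell)$, with a division at $k_0$. If $\ell=\eta$, use single scores as blocks.

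Let $a_j^\pm$ be $p$ times the number of $\pm$ leaders in block $j$, and let $P_j^\pm=1-(1-p)^{a_j^\pm/p}$. Let $Q_j$ be the conditional probability that $u$ has no neighbour in an earlier block, and let $\rho_j$ be a value of $r$ in block $j$. Lemmas 3.1 and 3.2 give
$$\|a_j^\pm\|_2=\tilde O(\ell),\qquad \|a_j^+-a_j^-\|_2=\tilde O(\theta\ell+\sqrt{p\ell}),\qquad \|Q_j-e^{-\rho_j}\|_2=\tilde O(\ell+\sqrt p).$$
Summing over the blocks above $k_0$,
$$\mathbb E[Y_u\mid G-u]=\sum_jQ_j(P_j^+-P_j^-)+\tau\sum_jQ_jP_j^+P_j^-+o(\theta).\tag{3}$$

If $\ell>\eta$, the second sum is $\tilde O(p^{2/3})=o(\theta)$. This also bounds the error made in (3) by treating a block as a single score. If $\ell=\eta$, then $\|P_j^\pm-\mathbb Ea_j^\pm\|_2=\tilde O(\eta^2+\sqrt{p\eta})$, so the second sum is $T+o(\theta)$, where
$$T=\tfrac14\sum_{k>k_0}e^{-r(k)}\Delta_k^2=O(\eta).$$
The average of $\tau T$ over $u$ is $\delta T=o(\theta)$.

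In the first sum, $P_j^+-P_j^-=(a_j^+-a_j^-)(1+O(p+a_j^++a_j^-))$. By Cauchy–Schwarz, this sum differs from $\sum_je^{-\rho_j}(a_j^+-a_j^-)$ by
$$\tilde O\big((\ell+\sqrt p)(\theta+\sqrt{p/\ell})\big)=o(\theta).$$
Let $W_0$ be the part of $W$ coming from scores above $k_0$. The difference between $\sum_je^{-\rho_j}(a_j^+-a_j^-)$ and $pW_0(G-u)$ has mean $o(\theta)$ by Lemma 3.1. It has variance $\tilde O(p\ell)=o(\theta^2)$ by Lemma 3.2, since the two weights given to a vertex differ by $\tilde O(\ell/d)$ in expectation. Restoring $u$ changes $pW_0$ by $\tilde O(p)$.

Therefore the average of the $Y_u$ is $pW_0+o_P(\theta)$, which proves (a). In (b), $pW_0$ has mean $O(\theta^2)$ and variance $\tilde O(p\theta)$, so it is $o_P(\theta)$. Together with the estimate for $\mathbb P(b(u)>k_0\mid G-u)$, this proves (b).

*Step 3: proof of (c).* If $\hat C(u)\ne C_1(u)$, then either $N[u]$ contains a score below $d/2-4\omega$, or $b(u)=\infty$. The first event has probability at most $d^{-15+o(1)}$.

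With high probability $G$ has at least $L^2/(2p)$ non-marginal leaders. If this holds and $b(u)=\infty$, then $G-u$ also has that many, and $u$ is adjacent to none of them. This has probability at most $e^{-L^2/2}$. Markov's inequality gives (c). ∎

## 4. The Distribution of Power

We now describe the most powerful vertices once an imbalance has appeared. One strategy is designated the *majority* side and the other the *minority* side.

A *profile* $(t_*,q)$ determines the function
$$q(t)=\frac1{1+e^{4t}}\quad(t<t_*),\qquad q(t)=q\quad(t\ge t_*).$$
Let $\nu$ be the measure on $[0,\infty)\times\{\text{minority},\text{majority}\}$ with densities $q(t)$ and $1-q(t)$. A *box* is a bounded interval together with a side.

A sequence of configurations is *Poisson* with this profile if the powerful vertices can be given a *rank*, a nondecreasing function of the score, with the following properties.

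- **(P1)** For every box $I$ and every finite union $I'$ of boxes, there are $(\nu(I)e^{-\nu(I')}+o(1))/p$ powerful vertices whose rank and side lie in $I$ and which have no neighbour in $I'$.
- **(P2)** For every $R$, each set of at most $Rnd^{-3/2}$ vertices has $o(1/p)$ neighbours of rank at most $R$.

For $0<m<\infty$, let $\sigma_m=\sqrt{1-m^2}$ if $m\le1/\sqrt2$, and $\sigma_m=\sqrt2-m$ otherwise. Thus $(\sigma_m+m)^2+(\sigma_m-m)_+^2=2$. Put
$$q_m=\frac{(\sigma_m-m)_+}{\sigma_m+m+(\sigma_m-m)_+},\qquad y_m=\frac{1-\sigma_m}m\in(0,1),$$
$$\psi(y)=\frac14\log\frac{1+y}{1-y},\qquad t_m=\psi(y_m).$$
Set $\psi(y)=0$ for $y\le0$ and $\psi(y)=\infty$ for $y\ge1$. Let $(t_\infty,q_\infty)=(\infty,0)$.

**Lemma 4.1.** *The following hold with convergence in probability.*

*(a) Suppose that $\delta=o(\eta)$, that $\eta/\theta$ converges, and that $M/\theta$ converges in law to an almost surely nonzero variable. Put $m=|M|/\eta$ if $\lim\eta/\theta>0$, and $m=\infty$ otherwise. Then $C_1$ is Poisson with profile $(t_m,q_m)$ and majority side $\operatorname{sgn}M$.*

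*(b) If $|\delta|/\eta\to m\in(0,\infty)$, then $C_0$ is Poisson with profile $(0,q_m)$ and majority side $\operatorname{sgn}\delta$.*

*Proof.* We prove (a), working with $\hat C$ in place of $C_1$ until the end. Leaders and candidates still refer to $C_0$. Put
$$y(k)=\frac{k-d/2+\omega}{d|M|/2}.$$
If $m=\infty$, give the score $k$ rank $\psi(y(k))$. If $m<\infty$, give it rank $\psi(\min(y(k),y_m))+r_M(k)$.

When $m<\infty$ we have $dp=O(L)$. For $k=d/2-z\omega$ we then have $y(k)=(1-z)/m$ and
$$r_M(k)=d^{\,1-((z+m)_+^2+(z-m)_+^2)/2+o(1)}.$$
Hence, for fixed $\varepsilon>0$,
$$r_M(k)\to0\ \text{ if }y(k)\le y_m-\varepsilon,\qquad r_M(k)\to\infty\ \text{ if }y(k)\ge y_m+\varepsilon.\tag{4}$$

Let $\mathcal G$ be the event that the following three conditions hold.

- At most $L^3/p$ vertices have both initial counts at most $k_*+L$.
- $1/c_n\le|M|/\theta\le c_n$.
- Lemma 3.4(b) holds for all $c\in[c_n^{-2},c_n^2]$ with relative error at most $1/c_n$.

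We let $c_n\to\infty$ so slowly that $\mathbb P(\mathcal G)\to1$, using monotonicity in $c$. Estimates proved uniformly for $|M|/\theta$ in compact subsets of $(0,\infty)$ may then be used on $\mathcal G$.

*Step 1: exposing the graph.* Fix $j$. Let $X=\{x_1,\dots,x_j\}$ consist of distinct uniformly random vertices, and condition on $G[X]$. Let $\Xi$ be the set of candidates of $G-X$, and let $U=V\setminus(X\cup\Xi)$. Expose all edges except those between $X$ and $U$.

No vertex of $U$ can be a leader. So the leaders outside $X$, and their scores, are now known. Let $(C',b')$ be $(\hat C,b)$ computed using only these leaders.

On $\mathcal G$ we have $|\Xi|\le L^3/p$. Given this bound, we may discard an event of probability $e^{-\Omega(L^2)}$ and assume two things: each $x\in X$ has at most $2L^3$ neighbours in $\Xi$, and any two vertices of $X$ have $\tilde O(1+dp)$ common neighbours.

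Candidates have degree at most $d$. Hence both $(\hat C,b)$ and $(C',b')$ agree with the corresponding pair for $G-X$ outside $\tilde O(d)=o(\theta n)$ vertices. In particular, the three averages of the strategies differ by $\tilde O(p)$. So $\mathcal G$ is squeezed between two events of probability $1-o(1)$ that depend only on $G-X$ and have the same form with slightly altered tolerances. We may therefore treat the conditions of $\mathcal G$ as already exposed.

By Lemmas 3.1 and 3.2, for each fixed $R$, with high probability $G-X$ has $(R/2+o(1))/p$ leaders of each strategy with $r(s)\le R$. It also has $o(1/p)$ marginal candidates. The vertices of $X$ sample these independently at rate $p$. Thus, given $G-X$, the $C'(x)$ for $x\in X$ are asymptotically independent fair signs, and the $r(b'(x))$ are bounded in probability.

The sets $N_x=N(x)\cap U$ are still independent $p$-samples. Give each $u\in N_x$ the strategy it would receive if the vertices of $X\setminus\{x\}$ had no power. Call the resulting two counts in $N_x$ the *provisional counts* of $x$. They depend only on $N_x$, and they lie within $\tilde O(1+dp)$ of the counts of $x$ in $\hat C$. This error is $o(\theta d)$, and it is $\tilde O(1)$ when $m<\infty$. The larger provisional count defines a provisional score, rank and side.

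*Step 2: one vertex.* We show that the provisional rank and side of $x$ lie in a box $I$ with probability $(2\nu(I)+o(1))/d$. Here we average over $C_0(x)$, which is asymptotically a fair sign.

*Case I: $x$ is a leader.* By Lemmas 2.1(b) and 3.1, $x$ is a leader of score $k$ with probability $(1+o(1))\Delta_k/d$, whichever its initial strategy. Scores with $r(k)<1/L$ have total probability $o(1/d)$, and we ignore them. We may also ignore conditional probabilities $e^{-\Omega(\sqrt L)}$, since $x$ is a leader with probability $O(L^2/d)$.

By Lemma 2.1, we may thus assume that the other initial count of $x$ is within $\sqrt L/\eta=o(\omega)$ of $k$. Both counts are then $d/2-\omega+o(\omega)$. Given the counts, $N_x$ consists of uniform samples from the two initial classes in $U$, each at rate $p(1-\eta+o(\eta))$.

The vertex $x$ imposes its strategy on those $u$ with $b'(u)>k$, and does not affect those with $b'(u)<k$. Apply Lemma 3.4(b) at $k-1$ and $k$, and Hoeffding's inequality for sampling without replacement. When $e^{-r(k)}=O(\theta)$, the provisional collaborator count minus the defector count is
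$$d\big(M+C_0(x)e^{-r(k)}\big)+o(\theta d).\tag{5}$$
When $e^{-r(k)}/\theta\to\infty$, this difference has size $\gg\theta d$, by monotonicity in $k$.

Put $\xi=e^{-r(k)}/|M|$, and let $y$ be the value of $y(\cdot)$ at the provisional score. If $C_0(x)$ is the majority side, then $y\ge1-o(1)$ and the rank tends to infinity. If it is the minority side, then $y=|\xi-1|+o(1)$ for bounded $\xi$. The provisional side is then the minority for $\xi>1+o(1)$, and the majority for $\xi<1-o(1)$.

The measure $dr$ becomes $d\xi/\xi$. Averaging over $C_0(x)$, we find that $d$ times the law of $y\in(0,1)$ has limiting density $1/(2(1+y))$ on the minority side and $1/(2(1-y))$ on the majority side. The sum is $2\psi'(y)$, and the minority share is
$$\frac{1-y}2=\frac1{1+e^{4\psi(y)}}.$$
By (4), this case contributes exactly the part of $2\nu$ with rank below $t_m$. The leaders that contribute have $e^{-r(k)}=O(\theta)$, so $r(k)\to\infty$.

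*Case II: $x$ is not a leader.* The provisional counts are now the counts of $C'$ in $N_x$. Unconditionally, these are independent binomials with means $\frac d2(1\pm M)+\tilde O(1+dp)$. If $m=\infty$, Lemma 2.1(a) shows that $y\ge1-o(1)$ outside probability $o(1/d)$, so this case contributes nothing.

Let $m<\infty$. For $r_M(k)$ of order one, both binomials are at most $k$ with probability $(2+o(1))r_M(k)/d$. Here $k=d/2-(\sigma_m+o(1))\omega$. By the estimate for $\lambda$ in Lemma 2.1(a), a maximum equal to $k$ is attained by the minority with probability $q_m+o(1)$. The two counts are at most $k$ and within $\tilde O(1)$ of each other with probability $o(1/d)$.

Excluding leaders does not affect these estimates. Indeed, for a leader, the calculation of (5) without its second term shows that the counts of $C'$ give $y=1+o(1)$, whereas $y_m<1$. So this case contributes the part of $2\nu$ with rank above $t_m$.

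In both cases, the errors $\tilde O(1+dp)$ in the counts move $x$ into or out of $I$ with probability $o(1/d)$.

*Step 3: several vertices.* The provisional counts of the vertices of $X$ are independent. So exceptional events of probability $o(1/d)$ for one vertex contribute $o(d^{-j})$ to the event that all ranks are bounded.

On that event, the leaders in $X$ have $r(s)\to\infty$, while the $r(b'(x))$ are bounded in probability. So we may take $\hat C(x)=C'(x)$ for all $x\in X$. A vertex is powerful when this fair sign agrees with its provisional side. Hence, for boxes $I_1,\dots,I_j$ and any bounded uniformly continuous function $\chi$,
$$\mathbb E\Big[\chi(M/\theta)1_{\mathcal G}\prod_i1_{x_i\in I_i}\,\Big|\,G[X]\Big]=d^{-j}\Big(\mathbb E\Big[\chi(M/\theta)\prod_i\nu(I_i)\Big]+o(1)\Big).\tag{6}$$
If one vertex of $X$ is left unconstrained, the same argument gives the upper bound $O(d^{-(j-1)})$.

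Let $Z$ count labelled stars with centre in $I_1$ and leaves in $I_2,\dots,I_j$. Apply (6) to one star and to two disjoint stars, noting that each $\nu(I_i)$ is uniformly continuous in $m$. Two intersecting stars form a connected graph, so such pairs contribute $O(1/p)$ to $\mathbb E[Z^21_{\mathcal G}]$. It follows that
$$pZ1_{\mathcal G}-\prod_i\nu(I_i)\to0\quad\text{in }L^2.$$
The Bonferroni inequalities now give (P1).

Let $S$ be the set of vertices of rank at most $R$. Stars with an unconstrained centre give $\sum_v|N(v)\cap S|^4=O_P(n)$. By Hölder's inequality, every set of $O(nd^{-3/2})$ vertices has $O_P(nd^{-9/8})=o_P(1/p)$ neighbours in $S$. This is (P2).

It remains to pass from $\hat C$ to $C_1$. The squared sizes of the balls of radius two in $G$ sum to $O_P(nd^4)$. By Lemma 3.4(c) and Cauchy–Schwarz, only $O_P(nd^{-3})$ vertices lie within distance two of a vertex where the two configurations differ. So (P1) and (P2) hold for $C_1$.

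For (b), use the rank $r_\delta(k)$. Given $G[X]$, the counts of the vertices of $X$ are independent binomials up to bounded shifts, and their strategies are asymptotically independent fair signs. The binomial calculation of Case II and the moment argument of Step 3 apply directly. ∎

## 5. Consensus Results

The next two lemmas are deterministic. They concern sequences of graphs that eventually satisfy Lemma 2.2 for every $R$ and $\varepsilon$. The tie rule plays no part in them, so we write $+$ for the minority side and $-$ for the majority side.

Let $f_+,f_-\ge0$ be locally bounded functions on $[t_0,t_1)$. A sequence of configurations has *intensities* $(f_+,f_-)$ if the powerful vertices can be given a *level*, a nondecreasing function of the score, with the following properties.

- **(I1)** For $t_0<t<t_1$, there are $(\int_{t_0}^tf_\pm+o(1))/p$ powerful $\pm$ vertices of level at most $t$.
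- **(I2)** If $f_++f_-$ is integrable, then for each $\varepsilon>0$ there is a finite $t_2\ge t_1$ such that, among the powerful vertices of level at most $t_2$, at most $(\int f_++\varepsilon)/p$ are $+$ and $\gg1/p$ are $-$.

Define
$$Q(t)=\exp\Big(-\int_{t_0}^t(f_++f_-)\Big),\qquad A(t)=\int_{t_0}^tf_+Q,\qquad B(t)=\int_{t_0}^tf_-Q.$$
Then $A+B+Q=1$. Put $\rho=A(t_1)$, and let $\mu$ be the image of the measure $f_+(t)\,dt$ under $B$.

**Lemma 5.1.** *Suppose that $C_i$ has intensities $(f_+,f_-)$ with $\rho<1/2$.*

*(a) $C_{i+1}$ has $(\rho+o(1))n$ vertices with strategy $+$.*

*(b) If $f_+=0$, then $+$ is held by $o(n)$ vertices, uniformly over all rounds from $i+1$ onwards.*

*(c) Suppose that $\mu$ has a locally bounded density $h$ on $[\rho,1-\rho)$. Then, along a subsequence, $C_{i+1}$ has intensities*
$$\kappa(1-g)h(1-g)\quad\text{and}\quad(1-\kappa(g))h(g),\qquad \tfrac12\le g<1-\rho,$$
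*with level $s/d$. Here $\kappa(\beta)\in[0,1]$ is the limiting proportion that keep their strategy, among the powerful $+$ vertices of $C_i$ with $B(\mathrm{level})=\beta$.*

*Proof.* Fix $\varepsilon>0$. Choose $t$ close to $t_1$, and divide the levels up to $t$ into finitely many short cells. A vertex $u$ becomes $+$ if, in the first cell that $N[u]$ meets, it meets only $+$ vertices. The same holds for $-$.

Each such event is a difference of two events of the form $N[u]\cap S=\emptyset$. By Lemma 2.2, their proportions add up to Riemann sums for $A$ and $B$. This holds in $V$. It also holds in $N(v)$, disregarding $v$ itself, for all $v$ outside an *exceptional set* of size $O(nd^{-3/2})$. We put the vertices of degree outside $(1\pm\varepsilon)d$ in this set too.

A proportion $Q(t)$ of vertices meet no cell. If $f_++f_-$ is not integrable, $Q(t)$ is small. Otherwise, apply Lemma 2.2 to the few powerful $+$ vertices with level in $(t,t_2]$, and to $R/p$ powerful $-$ vertices of level at most $t_2$, with $R$ large. It shows that almost all of the vertices meeting no cell become $-$. This proves (a).

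Let $g(v)$ be the proportion of $-$ vertices in $N[v]$ in $C_{i+1}$. Restoring the influence of $v$, we obtain the following for non-exceptional $v$.

1. If $v$ is a powerful $+$ vertex of level $t'\le t$, then $g(v)=B(t')\pm\varepsilon$. This is because neighbours that see no better vertex copy $v$.
2. Every other $v$ has $g(v)\ge1-\rho-\varepsilon$. In the integrable case we must omit the powerful $+$ vertices with level in $(t,t_2]$, of which we may assume there are at most $\varepsilon/p$.
3. All but $O(1/p)$ vertices have $g(v)=1-\rho\pm\varepsilon$.

If $f_+=0$, statement 2 and Lemma 2.3 give (b).

For (c), the function $\kappa$ exists along a subsequence, as the density of a weak limit of counting measures. A vertex with $g(v)<1/2$ is powerful exactly when it is $+$, and then has level about $1-g(v)$. A vertex with $g(v)>1/2$ is powerful exactly when it is $-$, and then has level about $g(v)$. So statements 1 and 2 give (I1) as $\varepsilon\to0$. They also give the first half of (I2), since $\mu([\rho-\varepsilon,\rho))\to0$. The second half follows from (a) and statement 3. ∎

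**Lemma 5.2.** *Suppose that $C_i$ is Poisson with profile $(t_m,q_m)$, where $0<m\le\infty$, or with profile $(0,q_m)$, where $0<m<\infty$. Then the minority strategy is held by $o(n)$ vertices, uniformly over all rounds from $i+4$ onwards. If $m<1/\sqrt2$, it is held by $\Omega(n)$ vertices in round $i+3$.*

*Proof.* Write $(t_*,q)$ for the profile. Then $C_i$ has intensities $(q(t),1-q(t))$ on $[0,\infty)$, and $Q(t)=e^{-t}$. We have $q\le\rho<1/2$. For the lower bound when $q>0$, note that $y_m=m/(1+\sigma_m)<m/\sigma_m$, so that $q(t)\ge q$ for all $t$.

Put $B_*=B(t_*)$. The density $h$ of $\mu$ is given by
$$h(B(t))=e^{-3t}\quad(t<t_*),\qquad h(\beta)=\frac q{1-\rho-\beta}\quad(\beta>B_*).$$
A powerful $+$ vertex switches when its best neighbour is a $-$ vertex of smaller score. So (P1) gives $\kappa(\beta)=1-\beta$. By Lemma 5.1, $C_{i+1}$ has intensities
$$f_+'(g)=g\,h(1-g),\qquad f_-'(g)=g\,h(g),\qquad \tfrac12\le g<1-\rho.$$
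Primes will mark quantities belonging to $C_{i+1}$, and double primes those belonging to $C_{i+2}$.

We use the following consequence of Lemma 5.1(c). If $B(t_1)<\rho<1/2$ for some configuration, then its measure $\mu$ vanishes on $[\rho,1]$. The next configuration therefore has zero intensities, and Lemma 5.1(b) applies to it.

*Case I: $q=0$.* If $t_*=0$, then $f_+=0$ already. Otherwise $0<\rho<B_*$, and $h$ decreases strictly on $(0,B_*)$ and vanishes beyond. So $f'_+\ge f'_-$, with strict inequality on an interval. Also
$$\int f_+'\le\int_0^\infty\frac{dt}{1+e^{4t}}=\frac{\log2}4.$$
Hence the final value of $B'$ is less than $\rho'<1/2$, and $C_{i+2}$ has zero intensities.

In the remaining cases $q>0$, that is, $m<1/\sqrt2$. Then $t_*\le\frac14\log(1+\sqrt2)$, so
$$t_*^2<0.049,\qquad e^{-t_*}>0.8,\qquad B_*<0.2.$$
Thus $f_-'(g)=qg/(1-\rho-g)$, and $\mu'$ has density $h'=f_+'/(f_-'Q')$ at the point $B'(g)$. Put
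$$\xi=\frac{1-\rho-g}{1/2-\rho}\in(0,1].$$
Since $1/2\le g\le1$, we have
$$Q'(g)\le\xi^{q/2},\qquad B'(g)\le1-\xi^q.\tag{7}$$

Adjacent powerful vertices of $C_{i+1}$ have correlated strategies, so we cannot reuse the formula for $\kappa$. We claim instead that
$$\kappa'(B'(g))\ge\xi^q.\tag{8}$$
Let $v$ be a powerful $+$ vertex of $C_{i+1}$ with level $g>1/2$. It can switch only if it has a powerful $-$ neighbour of level at most $g$. By statements 1 and 2 in the proof of Lemma 5.1, such a neighbour is either exceptional, or was a powerful $+$ vertex of $C_i$ with $B(\text{rank})\in[1/2-O(\varepsilon),g+O(\varepsilon)]$. By (P2), exceptional neighbours affect only $o(1/p)$ of the vertices $v$.

In $C_i$, the vertex $v$ had $B(\text{rank})$ close to $1-g<1/2$. Whether it stayed $+$ depended only on its neighbours of no greater rank. By (P1), this is asymptotically independent of having no neighbour of the second kind. As $\varepsilon\to0$, the latter event has limiting proportion $\exp(-\mu([1/2,g]))=\xi^q$. This proves (8).

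Put $J=\int f_+'$. In both cases below $J\le\frac14\log2$, so $\rho'\le1-e^{-J}<1/6$ and Lemma 5.1 applies to $C_{i+1}$. The intensities of $C_{i+2}$ have integrals
$$J_+=\int_{\rho'}^{1/2}\kappa'h',\qquad J_-\le\int_{1/2}^{1-\rho'}h',\qquad J_++J_-\le J.$$
Hence $e^{-J}J_+\le\rho''<1/2$, while the final value of $B''$ is at most $J_-$. It now suffices to prove
$$e^{-J}J_+>J_-.\tag{9}$$
For then $C_{i+3}$ has minority density $\rho''>0$ and has zero intensities.

*Case II: $q>0$ and $B_*\le\rho$.* Here $f_+'=qg/(g-\rho)$ and $qg\le\rho(1-\rho)\le1/4$. So $J\le\frac14\log2$ and $e^{-J}>5/6$. Differentiating,
$$\frac{d}{dg}\log h'(B'(g))=\Big(1-\frac1{qg}\Big)(f_+'+f_-')\le-3f_-',$$
$$\frac{d}{dg}\log(1-B'(g))=-\frac{f_-'Q'}{1-B'}\ge-f_-'.$$
So $h'(\beta)/(1-\beta)^3$ is nonincreasing. Let $h_0>0$ be its value at $\beta=1/2$.

By (7) and (8), for $\beta\le1/2$ we have $\kappa'(\beta)\ge Q'^2\ge(5/6-\beta)^2$. Therefore
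$$J_+\ge h_0\int_{1/6}^{1/2}(5/6-\beta)^2(1-\beta)^3\,d\beta>0.03\,h_0,\qquad J_-\le h_0\int_{1/2}^1(1-\beta)^3\,d\beta=\frac{h_0}{64}.$$
Since $\frac56\cdot0.03>\frac1{64}$, inequality (9) holds.

*Case III: $q>0$ and $B_*>\rho$.* We have $\rho=A(t_*)+qe^{-t_*}$ and
$$B_*-A(t_*)=\int_0^{t_*}\tanh(2t)e^{-t}dt\le t_*^2.$$
So $0<B_*-\rho<0.049-0.8q$, and hence $q<1/16$. On $(\rho,1/2)$ we have $q\le h\le1$. It follows that $q/2\le f_+'\le1$ and
$$\rho'\le J\le(B_*-\rho)+q\log2<0.05.$$
By (7), $0.95-\xi^{q/2}\le B'\le1-\xi^q$. So $B'>1/2$ forces $\xi^q<1/2$. On the other hand, $1/2<\xi^q<0.81$ implies $\rho'<B'<1/2$, and by (8) it implies $\kappa'>1/2$. With $a=1/2-\rho$, we obtain
$$J_-\le a\,2^{-1/q},\qquad J_+\ge\frac{aq}4\big(0.81^{1/q}-2^{-1/q}\big).$$
The second bound divided by the first is $\frac q4(1.62^{1/q}-1)\ge\frac1{64}(1.62^{16}-1)>30$. So (9) holds. ∎

*Proof of Theorem 1.1.* We may assume that $\delta/\eta$ converges in $[-\infty,\infty]$.

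*Case I: $|\delta|/\eta\to\infty$.* By Chernoff's inequality, a given minority vertex is powerful with probability $e^{-\Omega(\delta^2d)}=o(1/d)$. A given majority vertex is powerful with probability $1-o(1)$. So $C_0$ has zero intensities, with every powerful vertex placed at level $t_1$. By Lemma 5.1(b), the initial majority prevails.

*Case II: $|\delta|/\eta\to m\in(0,\infty)$.* By Lemmas 4.1(b) and 5.2, the initial majority prevails.

In both cases $|\Lambda|=\Omega(\eta n)$, while $L/p$ and $\sqrt{nL}$ are $o(\eta n)$. So the outcome agrees with the stated probability.

*Case III: $\delta=o(\eta)$.* Lemmas 3.3 and 3.4 give
$$M=\frac{\delta}{\eta}-\frac\eta2+\sqrt{\frac p2}\,Z_n+o_P(\theta)=\frac{\Lambda-L/p+\sqrt{nL}\,Z_n}{n\eta}+o_P(\theta).$$
Condition (2) implies $|\delta/\eta-\eta/2|+\sqrt p=\Omega(\theta)$. So along a subsequence $\eta/\theta$ converges, and $M/\theta$ converges in law to a nondegenerate normal variable or to a nonzero constant.

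By Skorokhod's representation theorem, we may take this convergence to be almost sure, together with the conclusions of Lemmas 2.2 and 4.1(a) for all rational parameters. Lemma 5.2 with $i=1$ then shows that $\operatorname{sgn}M$ prevails. The displayed formula gives its distribution. ∎

*Proof of Corollary 1.2.* With high probability $\Lambda=o(\sqrt{nL})$, and then (2) holds. Conditionally on any such $C_0$, collaboration prevails with probability $\Phi(-\sqrt{L/(np^2)})+o(1)$. This does not depend on $C_0$, which gives the asymptotic independence.

If $p\ll\sqrt{\log n/n}$, then $np^2=o(L)$, and so $M/\eta\to-1/2$ in probability. Thus $m=1/2$, and Lemma 5.2 gives $\Omega(n)$ collaborators in $C_4$. ∎

*Proof of Theorem 1.3.* With high probability both leads are $o(\sqrt{nL})$, and a proportion $(1+o(1))\gamma$ of each initial class is reversed. Condition on such a pair $C_0,C_0^*$. Then $\theta\sim\sqrt p$ for both, and with high probability the two outcomes are the signs of $W$ and $W^*$. Both $\sqrt p\,W$ and $\sqrt p\,W^*$ have mean $o(1)$.

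The proof of Lemma 3.3 applies to every fixed linear combination of $W$ and $W^*$. So $\sqrt p\,W$ and $\sqrt p\,W^*$ converge to independent centred normal variables, provided that
$$\mathbb E|\phi_x\phi_x^*|=o(1/d).\tag{10}$$

Fix $R$ and $T$, and let $k$ be the largest score with $r(k)\le R$. By Lemma 2.1(b), the functions $r$ for the two configurations agree up to a factor $1+o(1)$. Scores above $k$ therefore contribute $O(e^{-R}/d)$ to (10).

Both counts of $x$ in $C_0$ are at most $k$ with probability $O(R/d)$. Given this, both are at least $k-T/\eta$ outside probability $O(e^{-T/2})$. In that case, both counts in $C_0^*$ can be at most $k$ only if the new collaborator count lies in a given interval of length $2T/\eta$.

Given the old counts, the new count is a constant plus two independent hypergeometric variables of variance $\Omega(\gamma d)$. Its law is log-concave, so each value has probability $O((\gamma d)^{-1/2})$. The interval thus has probability $O(T/\sqrt{\gamma L})=o(1)$. Letting $T\to\infty$ and then $R\to\infty$ proves (10).

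Hence $\mathbb E[\mathrm{out}_G(C_0)\,\mathrm{out}_G(C_0^*)]\to0$. For each $G$, the conditional expectation equals $\sum_S(1-2\gamma)^{|S|}\widehat{\mathrm{out}}_G(S)^2$, where the hat denotes Fourier–Walsh coefficients. This is nonnegative, so it tends to zero in probability. ∎

## 6. Discussion

On the random graphs studied here, imitating the powerful produces agreement very quickly but aggregates opinion poorly. A lead of order $\sqrt n$ decides majority dynamics at every polynomial degree [9], yet it has no limiting effect on the power index process. Below $p=\sqrt{\log n/n}$, the outcome from a random start is instead decided by the convention that a tied vote fails.

Our results concern near-consensus only. The $o(n)$ dissenters cannot be removed throughout the range (1), since isolated vertices never change. They may also survive in connected graphs, because a vertex of unusually low degree can hold its neighbourhood indefinitely. We have not determined the densities at which exact consensus occurs, or the periods exhibited by the surviving minority.

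The window excluded by (2) would require a finer expansion in Lemma 3.1. Densities above $(\log n)^{-K}$ are not covered either. Finally, the small-world networks suggested in [3] remain a natural next case. Their clustering adds a second source of dependence to the one analysed in Section 4.
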